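# Two Basis Functions Suffice for the Kolmogorov Superposition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The ActNet architecture implements the Kolmogorov Superposition Theorem (KST) by forming all inner functions from $N$ shared basis functions. Its efficiency depends on $N$ being small, yet the known superposition theorems use at least $2d+1$ inner functions in dimension $d$. We prove that $N=2$ is enough for exact representation. One pair of functions, Hölder continuous of every exponent below one, serves every continuous target in every dimension, at a large width that depends only on $d$. The theorem is sharp in three ways, each at any finite width. One basis function never suffices. If all heads share their weights, as in the formulas of Lorentz and Sprecher, at least $d+1$ are needed. If the inner functions are monotone, Lipschitz or of bounded variation, the minimum is exactly $d+1$. The proof replaces Kolmogorov's covering by cubes with a code written into the fine scales of a planar arc.

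## 1 Introduction

The Kolmogorov Superposition Theorem expresses every continuous function on $[0,1]^d$ through addition and continuous functions of one variable (Kolmogorov, 1957). It has returned to prominence as the basis of Kolmogorov-Arnold Networks (KANs) (Liu et al., 2024).

Guilhoto & Perdikaris (2024) asked which version of the theorem is best suited to deep learning. They chose the formula of Laczkovich (2021),

$$f(x)=\sum_{q=1}^m g\Big(\sum_{p=1}^d\lambda_{qp}\,\phi_q(x_p)\Big),\tag{1}$$

and built from it the *ActLayer*, in which each $\phi_q$ is a linear combination of shared basis functions $b_1,\dots,b_N$. Their best results use $N=4$. Their universality theorem, however, lets $N$ grow as the error decreases. Even if the basis may consist of arbitrary continuous functions, the classical theorems only give $N=2d+1$. They also remark in a footnote that imposing monotone inner functions and positive weights may have limited the network's expressive power.

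This leaves a basic question open: *how many linearly independent inner functions does a superposition theorem need?* Our contributions are as follows.

- We prove that (1) holds exactly with inner functions from a two-dimensional space. If biases are allowed, one space works in all dimensions (Theorem 3.2).
- We show that this depends on the feature that separates Laczkovich's formula from Lorentz's, namely that the weights vary from head to head. With shared weights, $N\ge d+1$ (Theorem 4.1).
- We determine the cost of monotonicity: it raises the minimum from $2$ to exactly $d+1$ (Theorem 4.2).

Thus formulas that look interchangeable when one counts their functions behave very differently once those functions share a basis.

## 2 Superposition Theorems With Few Basis Functions

Table 1 summarizes the results. To our knowledge, the best published upper bound for each of its entries was $2d+1$.

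**Table 1.** Least dimension of the span of the inner functions that allows exact representation of all of $C([0,1]^d)$, for $d\ge2$. Any finite width is allowed.

| Version | Inner sum | Continuous inner functions | Monotone continuous inner functions |
|---|---|---|---|
| Kolmogorov (1957) | $\sum_p\phi_{qp}(x_p)$ | $2$ | $2$ |
| Lorentz (1962) | $\sum_p\lambda_p\phi_q(x_p)$ | between $d+1$ and $2d+1$ | between $d+1$ and $2d+1$ |
| Laczkovich (2021), ActLayer | $\sum_p\lambda_{qp}\phi_q(x_p)$ | $\mathbf 2$ | $\mathbf{d+1}$ |

**Counting Inner Functions.** Lorentz (1962) reduced Kolmogorov's $d(2d+1)$ inner functions to $2d+1$. Sprecher (1965) took these to be translates of one function. Each translate must still be evaluated separately, and by Theorem 4.1 the translates span at least $d+1$ dimensions. Sternfeld (1985) proved that the width must be at least $2d+1$, which does not exclude linear dependence among the $\phi_q$.

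The inner functions can be Lipschitz (Fridman, 1967), but not continuously differentiable (Vitushkin & Henkin, 1967). A single inner function suffices if it may be discontinuous (Schmidt-Hieber, 2021). Recent constructions with smooth components (Song et al., 2025), or with two fixed functions and repeated composition (Ismailov, 2026), give approximation rather than equality.

**Ideas From Earlier Work.** We use Baire's theorem as Kahane (1975) did, and the duality with measures as Sternfeld (1978) did. Our repeated staircases are a form of the Venetian blind construction; see Chang & Csörnyei (2019). One counting argument uses the sets of Schreier (1930), and another is in the spirit of the large spectrum lemma of Chang (2002). Low-codimension interpolation sets for Fourier series were built by McGehee & Woodward (1982) and Müller (1984). There all frequencies are available, whereas ours must lie on finitely many fixed lines.

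## 3 An Exact ActLayer With Two Basis Functions

### 3.1 Theoretical Motivation

Write $I=[0,1]$ and regard the basis as a curve $b:I\to\mathbb R^N$. The classical proofs approximate this curve by a polygon. They arrange that, on every product of $d$ edges, some inner sum is constant and its value identifies the product.

This is impossible when $N\le d$. Choose $d$ edges whose directions span those of all the edges. Every nonconstant $\phi_q$ varies along one of them, so no inner sum that involves all the variables is constant on their product.

Our construction therefore lets the inner sums vary. It gives their values a slight statistical bias at many scales, and the pattern of these biases identifies the location of the input.

### 3.2 Formulation

Throughout, $d\ge2$. An ActLayer of width $m$ with continuous basis $b=(b_1,\dots,b_N)$ has the *heads*

$$u_q(x)=c_q+\sum_{p=1}^d\lambda_{qp}\,\phi_q(x_p),\qquad \phi_q=\sum_{j=1}^N\beta_{qj}b_j,\qquad q=1,\dots,m.$$

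**Definition 3.1.** A layer is *exact* if for every $f\in C(I^d)$ there is $g\in C(\mathbb R)$ with $f=\sum_q g\circ u_q$.

### 3.3 Universality

The proof of our main result occupies Appendices B to E.

**Theorem 3.2.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(h)/h\to\infty$ as $h\to0$. There are continuous functions $b_1,b_2:I\to\mathbb R$, with $|b_i(s)-b_i(t)|\le\omega(|s-t|)$ for $s\ne t$, that have the following property.*

*For every $d\ge2$ there are a width $m\le\exp(O(d^7))$, integers $\lambda_{qp}$, and real numbers $\theta_q,c_q$ such that every $f\in C(I^d)$ can be written as*

$$f(x)=\sum_{q=1}^m g\Big(c_q+\sum_{p=1}^d\lambda_{qp}\big(b_1(x_p)+\theta_q\,b_2(x_p)\big)\Big)$$

*with $g\in C(\mathbb R)$.*

The choice $\omega(h)=h\log(e/h)$ makes $b_1,b_2$ Hölder continuous of every exponent below one.

For fixed $d$ the biases can be removed, which gives exactly the form (1). Indeed, our weights have nonzero row sums (Lemma D.1). Adding a large constant to $b_1$ moves the range of every unbiased head away from zero, and rescaling the rows then makes these ranges disjoint.

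### 3.4 Other Interpretations of the Theorem

Geometrically, there is a planar arc $\Gamma$ such that every continuous function on $\Gamma^d\subset\mathbb R^{2\times d}$ is a sum of ridge functions in finitely many fixed directions, each a matrix of rank one.

In network terms, the first hidden layer needs only $2d$ neurons, and everything except the outer function can be frozen.

For the sinusoidal basis of ActNet, approximate $b_1$, $b_2$ and $g$ by trigonometric polynomials. This shows that two ActLayers of fixed width remain universal when the first coefficient matrix $\beta$ is restricted to rank two.

### 3.5 Choice of Basis Functions and Weights

We take $b$ to be a generic planar arc, choose finitely many slopes $\theta_j$, and sample the weight vectors at random from an explicit distribution on $\mathbb Z^d$. Every slope is paired with every weight vector. The proof has three parts.

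1. **Separation.** For each $t$, most of the values $b_1(t)+\theta_jb_2(t)$ determine $t$ approximately (Appendix C).
2. **Decoding.** On certain thin subsets of $\mathbb R^d$, finitely many ridge functions can recover position. A fixed fraction of the weight vectors report the correct position, and a much smaller fraction report a wrong one (Appendix D).
3. **Marking.** For each $x$ and most $j$, the point $(b_1(x_p)+\theta_jb_2(x_p))_{p\le d}$ lies in such a thin set (Appendix E).

## 4 Ablations

We now remove one ingredient of Theorem 3.2 at a time. The proofs are in Appendices F and G.

**Theorem 4.1.** *No ActLayer with $N=1$ is exact. If $\lambda_{qp}=\lambda_p$ for all $q$, no ActLayer with $N\le d$ is exact.*

**Theorem 4.2.**

*(a) No ActLayer with $N\le d$ and inner functions of bounded variation is exact.*

*(b) There is an exact ActLayer with $N=d+1$, width $(d+1)^2$, positive weights, and nondecreasing Lipschitz inner functions.*

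*(c) In Kolmogorov's form, where a head may use a different inner function for each coordinate, two nondecreasing Lipschitz basis functions suffice, with positive weights and width $2^d(d+1)$.*

Lipschitz continuity is therefore the exact threshold for the ActLayer. Every modulus $\omega$ in Theorem 3.2 allows $N=2$, while $\omega(h)=h$ forces $N\ge d+1$.

## 5 Conclusion

**Summary.** An ActLayer needs exactly two basis functions for exact representation, in every dimension. Sharing the weights across heads, or making the inner functions monotone, forces the basis size to grow linearly with the dimension.

**Limitations.** Theorem 3.2 is an existence result on the cube. Its width is far too large for computation, its weights have both signs, and it says nothing about training or derivatives. The lower bounds concern a layer acting directly on the inputs, without a preceding projection that duplicates them.

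**Future Work.** We do not know whether $N=2$ is possible with polynomial width. The exact value in the Lorentz row of Table 1 also remains open.

## References

A. Chang and M. Csörnyei. The Kakeya needle problem and the existence of Besicovitch and Nikodym sets for rectifiable sets. *Proc. London Math. Soc.* 118, 2019.

M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.

B. L. Fridman. An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions. *Dokl. Akad. Nauk SSSR* 177, 1967.

L. F. Guilhoto and P. Perdikaris. Deep learning alternatives of the Kolmogorov superposition theorem. arXiv:2410.01990, 2024.

V. Ismailov. Two fixed functions can approximate any continuous function using only addition and composition. arXiv:2605.26550, 2026.

J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13, 1975.

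A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

M. Laczkovich. A superposition theorem of Kolmogorov type for bounded continuous functions. arXiv:2104.13696, 2021.

Z. Liu et al. KAN: Kolmogorov-Arnold networks. arXiv:2404.19756, 2024.

G. G. Lorentz. Metric entropy, widths, and superpositions of functions. *Amer. Math. Monthly* 69, 1962.

O. C. McGehee and G. S. Woodward. Continuous manifolds in $\mathbb R^n$ that are sets of interpolation for the Fourier algebra. *Ark. Mat.* 20, 1982.

D. Müller. A continuous Helson surface in $\mathbb R^3$. *Ann. Inst. Fourier* 34, 1984.

J. Schmidt-Hieber. The Kolmogorov-Arnold representation theorem revisited. *Neural Networks* 137, 2021.

J. Schreier. Ein Gegenbeispiel zur Theorie der schwachen Konvergenz. *Studia Math.* 2, 1930.

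L. Song, Z. Cheng, J. D. Toscano and L.-L. Wang. Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness. arXiv:2508.04392, 2025.

D. A. Sprecher. On the structure of continuous functions of several variables. *Trans. Amer. Math. Soc.* 115, 1965.

Y. Sternfeld. Uniformly separating families of functions. *Israel J. Math.* 29, 1978.

Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50, 1985.

A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys* 22, 1967.

# Appendix

## A Mathematical Notation

| Symbol | Meaning |
|---|---|
| $\lVert\nu\rVert$ | Total variation norm of a finite signed Borel measure |
| $u_*\nu$ | Image of $\nu$ under $u$ |
| $\operatorname{osc}(F,\delta)$ | Supremum of $\lvert F(y)-F(y')\rvert$ over $\lvert y-y'\rvert_\infty\le\delta$ |
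| $\mathrm e(z)$ | $\exp(2\pi\sqrt{-1}\,z)$ |
| $\langle z\rangle$ | Distance from $z$ to the nearest integer |
| path | A continuous map $I\to\mathbb R^2$ |
| polygonal | Piecewise affine, with finitely many pieces |
| generic | True on a countable intersection of dense open sets |

## B Preliminary Lemmas

**Lemma B.1.** *Let $u_1,\dots,u_m\in C(I^d)$. Every $f\in C(I^d)$ equals $\sum_qg_q\circ u_q$ for some $g_q\in C(\mathbb R)$ if and only if there is $c>0$ with*

$$\max_q\|(u_q)_*\nu\|\ge c\|\nu\|\quad\text{for all finite signed measures }\nu\text{ on }I^d.$$

*In that case, after suitable constants are added to the $u_q$, one outer function suffices.*

*Proof.* The operator $(g_q)\mapsto\sum_q g_q\circ u_q$ on $\bigoplus_qC(u_q(I^d))$ has adjoint $\nu\mapsto((u_q)_*\nu)_q$. A bounded operator between Banach spaces is onto exactly when its adjoint is bounded below. For the last statement, shift the ranges of the $u_q$ to be disjoint. Tietze's theorem extends the outer functions to $\mathbb R$. ∎

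**The space of arcs.** Let $\mathcal X$ be the closure of the injective Lipschitz paths in the norm

$$\|b\|_\infty+\sup_{s\ne t}\frac{|b(s)-b(t)|}{\omega(|s-t|)}.$$

This complete metric space does not depend on $d$. Since $\omega(h)/h\to\infty$, a uniformly convergent sequence with bounded Lipschitz constants also converges in this norm.

**The slopes.** Fix $d$ and put

$$k=16d,\qquad G=\lceil e^{k^2}\rceil,\qquad B=kG.$$

For $j=1,\dots,B$ choose $\theta_j\in\big(\frac{2j-1}{2B},\frac jB\big)$ outside the countable field $\mathbb K_{j-1}=\mathbb Q(\theta_1,\dots,\theta_{j-1})$. Define

$$\ell_j(z)=z_1+\theta_jz_2,\qquad \Phi_j(x)=\big(\ell_j(b(x_1)),\dots,\ell_j(b(x_d))\big).$$

Each $\ell_j$ is $2$-Lipschitz on $\mathbb R^2$ and injective on $\mathbb K_{j-1}^2$.

**Lemma B.2 (Staircases).** *Let $j\ne j'$, let $\gamma$ be an $L$-Lipschitz path, and let $0<h\le L$. Let $S\subset\mathbb R$ meet every closed interval of length $h$. There is a polygonal $48BL$-Lipschitz path, uniformly within $48Bh$ of $\gamma$, whose image lies in $\ell_j^{-1}(S)\cup\ell_{j'}^{-1}(S)$.*

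*Proof.* Use $(\ell_j,\ell_{j'})$ as coordinates. This change of coordinates has norm at most $2$, and its inverse has norm at most $4B$.

Divide $I$ into equal intervals of length between $h/(2L)$ and $h/L$. Move the image of each division point by at most $h$ to a point of $S\times S$. Consecutive points are now within $4h$ of each other. Join them by a horizontal and a vertical segment, of total length at most $6h$, traversed at constant speed. The speed is at most $12L$ and the displacement is at most $9h$. Return to the original coordinates. ∎

**Lemma B.3 (Erasing loops).** *Let polygonal paths $\gamma_r$ with bounded Lipschitz constants converge uniformly, as $r\to\infty$, to an injective Lipschitz path $b$. For large $r$ there are injective polygonal paths $\tilde\gamma_r$ with $\tilde\gamma_r(I)\subset\gamma_r(I)$ and $\tilde\gamma_r\to b$ in $\mathcal X$.*

*Proof.* After subdivision, $\gamma_r$ is a walk in a finite plane graph. Start at its first vertex, wait until its last visit to that vertex, follow the next edge, and repeat. The new path has the same Lipschitz bound and runs monotonically along a simple arc.

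At the two ends of each waiting interval, $\gamma_r$ takes the same value. As $b$ is injective and $I$ is compact, the lengths of these intervals tend to zero uniformly. So the new paths also converge uniformly to $b$.

Write the new path as $\Gamma_r\circ\sigma_r$, where $\Gamma_r$ parametrizes the arc over $I$ at constant speed and $\sigma_r:I\to I$ is nondecreasing. Replace $\sigma_r(t)$ by $(1-1/r)\sigma_r(t)+t/r$. The resulting paths are injective, have bounded Lipschitz constants, and converge uniformly to $b$. ∎

## C Most Slopes Determine Each Point

Divide $\{1,\dots,B\}$ into $G$ consecutive groups of $k$ indices. Give each index $j$ in group $\alpha$ the mass

$$w_j=\frac1{\alpha kH},\qquad H=\sum_{\alpha=1}^G\frac1\alpha\ge k^2.$$

Then $\sum_jw_j=1$ and $w_j\le1/k$.

**Lemma C.1.** *Let $\delta>0$. For all $b$ in a dense open subset of $\mathcal X$ there are Borel maps $D_j:\mathbb R\to I$ such that, for every $t\in I$, the indices $j$ with $|D_j(\ell_j(b(t)))-t|\ge\delta$ have total mass at most $2/k$.*

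*Proof.* Start with any nonempty open subset of $\mathcal X$. We shrink it in finitely many steps until all its elements have the required property. There is one step for each pair $\{j,j'\}$ of distinct indices in a common group, and the groups are treated in order.

Each step also creates labels. An *$i$-label* is an open interval of $\mathbb R$ together with an *address* in $I$. The $i$-labels created in one step will be disjoint.

**One step.** Consider a pair $\{j,j'\}$, and let $e$ be the last index of its group. Take an injective Lipschitz path in the current open set. Its straight pieces have only countably many directions. After a small rotation, therefore, neither $\ell_j$ nor $\ell_{j'}$ is constant on any piece of it. For all sufficiently close paths, neither is constant on a parameter interval of length $\delta$.

By Lemmas B.2 and B.3, the open set contains such a path $\gamma$ that is injective and consists of segments on which $\ell_j$ and $\ell_{j'}$ are alternately constant. Shift the maximal segments slightly, parallel to themselves, so that these constants become distinct rational numbers. Write $\varphi_i=\ell_i\circ\gamma$. For $i\in\{j,j'\}$, a *plateau* is a maximal nondegenerate interval on which $\varphi_i$ is constant.

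Let $Z_e$ be the set of $t$ such that, for some $i\in\{j,j'\}$, the number $\varphi_i(t)$ is the value of $\varphi_i$ on a plateau not containing $t$. This set is finite, and $\gamma(Z_e)\subset\mathbb K_e^2$. For $i>e$ put

$$Z_i=\varphi_i^{-1}\big(\varphi_i(Z_{i-1})\big).$$

Each point of $\gamma(Z_i)$ is the intersection of a segment of $\gamma$ with a transversal level line of $\ell_i$. By induction, $Z_i$ is finite and $\gamma(Z_i)\subset\mathbb K_i^2$. In particular, $\varphi_i$ is injective on $Z_{i-1}$.

Create the following labels:

- for $i\in\{j,j'\}$ and each plateau of $\varphi_i$, an $i$-label centered at its value, with an address in the plateau;
- for $i>e$ and each $t_0\in Z_{i-1}$, an $i$-label centered at $\varphi_i(t_0)$, with address $t_0$.

We choose their radii in decreasing order of $i$, together with open sets $W_i\supset Z_i$. Put $W_B=I$. Given $W_i$ with $i>e$, take the radius $\varepsilon_i$ so small that the doubled $i$-labels are disjoint and have $\varphi_i$-preimages in $W_i$. This is possible by compactness, because the preimage of their centers is $Z_i$. Define

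$$W_{i-1}=\bigcup_{t_0\in Z_{i-1}}\{t:\ |t-t_0|<\delta,\ |\varphi_i(t)-\varphi_i(t_0)|<\varepsilon_i/2\}\subset W_i.$$

Finally, make the plateau labels so small that their doubles are disjoint and the preimage of each double lies in the union of $W_e$ and the open $\delta$-neighborhood of its address.

Shrink the current open set to a sufficiently small neighborhood of $\gamma$. For every $b$ in it and every $t\in I$, the labels of this step satisfy:

1. For $i=j$ or $i=j'$, the value $\ell_i(b(t))$ lies in an $i$-label.
2. If $i\in\{j,j'\}$ and $\ell_i(b(t))$ lies in an $i$-label whose address is at distance at least $\delta$ from $t$, then $t\in W_e$.
3. If $i>e$ and $t\in W_{i-1}$, then $\ell_i(b(t))$ lies in an $i$-label whose address is at distance less than $\delta$ from $t$.
4. If $i>e$ and $\ell_i(b(t))$ lies in an $i$-label, then $t\in W_i$.

**Counting errors.** After the last step, let $D_i(y)$ be the address of the earliest $i$-label containing $y$, and let $D_i(y)=0$ if there is none. Fix $b$ in the final open set and $t\in I$.

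Call $i$ *blank* if no $i$-label contains $\ell_i(b(t))$. By property 1, each group has at most one blank index. The blank indices therefore have mass at most $1/k$.

Call $i$ *wrong* if it is not blank and $|D_i(\ell_i(b(t)))-t|\ge\delta$. Charge it to the step that created the label used. Each step is charged at most twice. Indeed, a charge from its own pair forces $t\in W_e$, a charge from $i>e$ forces $t\in W_i\setminus W_{i-1}$, and the sets $W_i$ are nested.

If there are wrong indices, let $\alpha$ be the first group containing one. Wrong indices in that group are charged to steps of the first $\alpha$ groups. For any such charged step, properties 2 and 4 give $t\in W_{\alpha k}$. By property 3, this step supplies a label containing $\ell_i(b(t))$ for every $i>\alpha k$, so labels of later steps are never used for these $i$.

Hence all wrong indices are charged to the first $\alpha\binom k2$ steps. There are at most $\alpha k^2$ of them, each of mass at most $1/(\alpha kH)$. Their total mass is at most $k/H\le1/k$. ∎

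**Proposition C.2.** *For generic $b\in\mathcal X$, every finite signed measure $\nu$ on $I^d$ satisfies*

$$\sum_jw_j\,\|(\Phi_j)_*\nu\|\ge\tfrac34\|\nu\|.$$

*Proof.* Apply Lemma C.1 along a sequence $\delta\to0$. Let $f\in C(I^d)$ with $|f|\le1$, and put $F_j(y)=f(D_j(y_1),\dots,D_j(y_d))$. For each $x$, the indices that fail at some coordinate have mass at most $2d/k=1/8$. Thus

$$\Big|f-\sum_jw_j\,F_j\circ\Phi_j\Big|\le\tfrac14+\operatorname{osc}(f,\delta).$$

Integrate against $\nu$, let $\delta\to0$, and take the supremum over $f$. ∎

## D Ridge Functions on Marked Sets

Define

$$\kappa=\frac1{2B^2},\quad K=8B^2+1,\quad \eta=\frac1{6K},\quad J=2d(d+1)+2,$$

$$\rho=2000\,BJK,\qquad \tau=2^{-d-3}(\kappa/4)^{Jd}.$$

Let $n$ be the least multiple of $\binom B2$ with

$$n\ge\max\Big\{4dJ^J,\ \frac{8d}\tau\Big(\frac{16d^2\log\rho}{\tau^2}\Big)^d\Big\},\tag{2}$$

and put $M=n^{d+1}$. We will use the open, $1$-periodic set

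$$T=\{z\in\mathbb R:\ \langle\rho^iz\rangle<\eta\text{ for at least }\kappa n\text{ indices }i\in\{1,\dots,n\}\}.$$

We also use the net $\mathcal N=\rho^{-2n}\mathbb Z^d/\mathbb Z^d$, for which $\log|\mathcal N|=2dn\log\rho$. If $\lambda\in\mathbb Z^d$ and $|\lambda|_\infty\le\rho^{n+1}$, rounding $z$ to $\mathcal N$ changes $\mathrm e(\lambda\cdot z)$ by at most $2\pi d\rho^{1-n}\le\tau/4$.

### D.1 The Weights

**Lemma D.1.** *There are $\lambda_1,\dots,\lambda_M\in\mathbb Z^d$ with $|\lambda_q|_\infty\le\rho^{n+1}$ such that:*

*(a) any $d$ of them are linearly independent;*

*(b) no nonempty set of coordinates of any $\lambda_q$ has sum zero;*

*(c) the function $\frac1M\sum_q\cos(2\pi\lambda_q\cdot z)$ is at least $-\tau$ on $\mathbb R^d$, and at least $2^{d+3}\tau-\tau$ on $T^d$.*

*Proof.* Let

$$\psi(z)=\frac1{K-1}\sum_{0<|l|<K}\Big(1-\frac{|l|}K\Big)\mathrm e(lz),\qquad\Psi(z)=\frac1n\sum_{i=1}^n\psi(\rho^iz).$$

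The coefficients of $\psi$ are positive and sum to one. Since the Fejér kernel is nonnegative, $\psi\ge-1/(K-1)=-\kappa/4$. Also $\psi(z)\ge1/2$ when $\langle z\rangle<\eta$. Hence $\Psi\ge\kappa/4$ on $T$.

We have $\Psi(z)^J=\mathbb E\,\mathrm e(\xi z)$ for the random integer $\xi=\sum_{h=1}^Jl_h\rho^{i_h}$. Here the $i_h$ are uniform on $\{1,\dots,n\}$, the $l_h$ are distributed according to the coefficients of $\psi$, and all are independent. In particular $|\xi|\le\rho^{n+1}$. As $J$ is even, every integer $v$ satisfies

$$\mathbb P(\xi=v)\le\int_0^1\Psi^J=\mathbb P(\xi=0).$$

Suppose $\xi=0$. The total coefficient of each power of $\rho$ is smaller than $\rho$ in absolute value, so all these coefficients vanish. Since $l_h\ne0$, each exponent that occurs does so at least twice. The exponents thus lie in a set of size $J/2$. Consequently

$$\max_v\mathbb P(\xi=v)\le J^Jn^{-J/2}=\frac{J^J}{nM^d}=:\varepsilon_0.$$

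Let all $\lambda_{qp}$ be independent copies of $\xi$. Conditioning on all coordinates but one shows that $\lambda_q$ lies in a given proper subspace with probability at most $\varepsilon_0$. So (a) or (b) fails with probability at most

$$(dM^d+2^dM)\,\varepsilon_0\le(d+1)J^J/n\le1/2.$$

The average in (c) has expectation $\prod_p\Psi(z_p)^J$. This is nonnegative everywhere and at least $(\kappa/4)^{Jd}=2^{d+3}\tau$ on $T^d$. By Hoeffding's inequality and (2), the probability that the average falls more than $\tau/2$ below its expectation somewhere on $\mathcal N$ is at most $|\mathcal N|e^{-M\tau^2/8}<1/2$. Rounding to $\mathcal N$ changes the average and its expectation by at most $\tau/4$ each. Thus (a), (b) and (c) hold together with positive probability. ∎

### D.2 Decoding

Fix these weights and a prime $Q>d\rho^{n+1}$.

**Definition D.2.** A *code of mesh $\delta$* consists of a finite set $\mathcal A\subset\delta\mathbb Z$ of *letters* and a real number $r_s$ for each *key* $s:\mathcal A\to Q^{-1}\mathbb Z/\mathbb Z$. A point $y\in\mathbb R^d$ is *marked* if there is a word $a\in\mathcal A^d$ with $|y-a|_\infty<\delta$ such that

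$$\big(r_sy_p-s(a_p)\big)_{p\le d}\in T^d$$

for at least a fraction $2^{-d-1}$ of all keys $s$.

The marked points form an open set.

**Proposition D.3.** *There is $C_1$, depending only on the weights, with the following property. For every code of mesh $\delta$ and every continuous $F:\mathbb R^d\to[-1,1]$, there are continuous $g_q:\mathbb R\to[-1,1]$ and $V:\mathbb R^d\to[0,1]$ such that $V\ge\tau$ at marked points and*

$$\Big|\frac1M\sum_{q=1}^Mg_q(\lambda_q\cdot y)-V(y)F(y)\Big|\le\frac\tau4+\operatorname{osc}(F,C_1\delta)\qquad\text{for all }y\in\mathbb R^d.$$

*Proof.* For a word $a$ and $u\in\mathbb R$, define

$$\chi_{q,a}(s)=\sum_p\lambda_{qp}\,s(a_p),\qquad R_{q,a}(u)=\mathbb E_s\,\mathrm e\big(r_su-\chi_{q,a}(s)\big),$$

where $s$ is a uniformly random key. Choose a continuous $v_{q,a}:\mathbb R\to[0,1]$ that

- equals $1$ when $|R_{q,a}(u)|\ge2\tau$ and $|u-\lambda_q\cdot a|\le\delta|\lambda_q|_1$;
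- vanishes unless $|R_{q,a}(u)|>\tau$ and $|u-\lambda_q\cdot a|<2\delta|\lambda_q|_1$.

Set

$$g_q=\frac{\sum_av_{q,a}F(a)}{\max(1,\sum_av_{q,a})},\qquad v_q=\min\Big(1,\sum_av_{q,a}\Big),\qquad V(y)=\frac1M\sum_qv_q(\lambda_q\cdot y).$$

**Marked points are detected.** Let $y$ be marked, with word $a$. Average Lemma D.1(c) over the points $(r_sy_p-s(a_p))_p$. This gives

$$\frac1M\sum_q\operatorname{Re}R_{q,a}(\lambda_q\cdot y)\ge4\tau-\tau=3\tau.$$

Since $|R_{q,a}|\le1$, at least $\tau M$ indices $q$ have $|R_{q,a}(\lambda_q\cdot y)|\ge2\tau$. For each of them $v_{q,a}(\lambda_q\cdot y)=1$. Hence $V(y)\ge\tau$.

**Few words are detected at any point.** Now fix an arbitrary $y$. Call $(q,a)$ *active* if $|R_{q,a}(\lambda_q\cdot y)|>\tau$.

The keys form a vector space over the field with $Q$ elements, and $\chi_{q,a}$ is a linear form on it. By Lemma D.1(b) and the choice of $Q$, its coefficient at a letter is nonzero exactly when that letter occurs in $a$.

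Among the forms of active pairs, choose a maximal linearly independent family $\chi_1,\dots,\chi_h$, with corresponding indices $q_1,\dots,q_h$. The random variables $\chi_i(s)$ are independent and uniform. Let $z(s)$ be the rounding of $r_sy$ to $\mathcal N$. For suitable complex numbers $\zeta_i$ of modulus one,

$$\frac{h\tau}2\le\mathbb E_s\sum_{i=1}^h\operatorname{Re}\Big[\zeta_i\,\mathrm e\big(\lambda_{q_i}\cdot z(s)-\chi_i(s)\big)\Big]\le\mathbb E_s\max_{z\in\mathcal N}X_z,$$

where $X_z=\sum_i\operatorname{Re}[\zeta_i\,\mathrm e(\lambda_{q_i}\cdot z-\chi_i(s))]$.

For fixed $z$, this is a sum of $h$ independent, centered variables in $[-1,1]$. Hoeffding's lemma gives $\mathbb E\exp(tX_z)\le\exp(ht^2/2)$ for all $t$, so $\mathbb E\max_zX_z\le\sqrt{2h\log|\mathcal N|}$. It follows that

$$h\le16\,dn\,\tau^{-2}\log\rho.$$

Every active form is a combination of $\chi_1,\dots,\chi_h$, and these involve at most $dh$ letters in total. Therefore at most $(dh)^d$ words occur in active pairs.

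**Few indices report a distant word.** By Lemma D.1(a), there is $C_1$ such that $|y-a|_\infty\le C_1\delta$ whenever $|\lambda_q\cdot(y-a)|<2\delta|\lambda_q|_1$ for $d$ different indices $q$. So a word with $|y-a|_\infty>C_1\delta$ has $v_{q,a}(\lambda_q\cdot y)>0$ for fewer than $d$ indices. By (2), the number of indices for which this happens with some such word is at most

$$d(dh)^d\le d\Big(\frac{16d^2\log\rho}{\tau^2}\Big)^dn^d\le\frac{\tau M}8.$$

For these indices, $|g_q(\lambda_q\cdot y)-v_q(\lambda_q\cdot y)F(y)|\le2$. For all others, the same difference is at most $\operatorname{osc}(F,C_1\delta)$. Averaging over $q$ completes the proof. ∎

## E Proof of Theorem 3.2

We first write a code into the arc.

**Proposition E.1.** *Let $0<\delta\le1$. For every $b$ in a dense open subset of $\mathcal X$, there is a code of mesh $\delta$ such that, for each $x\in I^d$, the point $\Phi_j(x)$ is marked for all but at most $2d$ indices $j$.*

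*Proof.* Assign to each $i\in\{1,\dots,n\}$ a pair $P(i)\subset\{1,\dots,B\}$, using all pairs equally often. Given a code, let $O$ be the set of $z\in\mathbb R^2$ with this property: for every key $s$ and every $i$, there are $j\in P(i)$ and a letter $a$ with

$$|\ell_j(z)-a|<\delta,\qquad\big\langle\rho^i\big(r_s\ell_j(z)-s(a)\big)\big\rangle<\eta.\tag{3}$$

The set $O$ is open. Hence the paths $b\in\mathcal X$ with $b(I)\subset O$ for some code form an open set.

**These paths have the required property.** Fix $z\in O$ and a key $s$. Call $j$ *good* if $r_s\ell_j(z)-s(a)\in T$ for some letter $a$ with $|\ell_j(z)-a|<\delta$.

Each pair is assigned to $n/\binom B2\ge4\kappa n$ values of $i$, and it offers at most four choices of $(j,a)$ in (3). One of these choices works for at least $\kappa n$ values of $i$. So every pair contains a good index, and at most one index is not good.

Apply this to $z=b(x_1),\dots,b(x_d)$. For each key, all but at most $d$ indices are good for every coordinate. By Markov's inequality, all but at most $2d$ indices are good for every coordinate under at least half of the keys. For such an index $j$, at most $2^d$ words satisfy $|\Phi_j(x)-a|_\infty<\delta$. One of them serves at least a fraction $2^{-d-1}$ of the keys, so $\Phi_j(x)$ is marked.

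**These paths are dense.** Let $b$ be injective and Lipschitz. Take $\mathcal A=\delta\mathbb Z\cap[-R,R]$ with $R=2\|b\|_\infty+3$. Let $a(y)$ be the letter nearest to $y\in\mathbb R$, with ties broken downward.

List the keys as $s_0,s_1,\dots$ and set $r_{s_l}=r\rho^{nl}$, where $r$ is large. As $s$ and $i$ vary, the frequencies $\mu=r_s\rho^i$ run through the finite geometric progression $r\rho,r\rho^2,\dots$, taking each value once. For each frequency put

$$S_\mu=\{y\in\mathbb R:\ \rho^i(r_sy-s(a(y)))\equiv0\bmod1\}.$$

When $3/\mu<\delta$, any interval of length $3/\mu$ contains a subinterval longer than $1/\mu$ on which $a(y)$ is constant. So it meets $S_\mu$.

Starting from $b$, apply Lemma B.2 once for each frequency, in increasing order, with the pair $P(i)$, the set $S_\mu$ and $h=3/\mu$. Call the result $\gamma_r$. The number of steps does not depend on $r$. Thus the $\gamma_r$ have bounded Lipschitz constants and converge uniformly to $b$ as $r\to\infty$.

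Fix $t\in I$. Just after the step with frequency $\mu$, some $\ell_j$ with $j\in P(i)$ takes a value $y\in S_\mu$ at parameter $t$. All later steps together change that value by at most

$$2\cdot48B\cdot\frac3{\mu(\rho-1)}<\frac\eta\mu.$$

For large $r$ we also have $|y-a(y)|\le\delta/2$ and $\eta/\mu<\delta/2$. Hence (3) holds for $z=\gamma_r(t)$ and $a=a(y)$, and $\gamma_r(I)\subset O$. Lemma B.3 now gives injective paths, with images in the corresponding sets $O$, that converge to $b$ in $\mathcal X$. ∎

*Proof of Theorem 3.2.* By Baire's theorem, there is $b\in\mathcal X$ that satisfies Propositions C.2 and E.1 for every $d\ge2$ and every $\delta\in\{1,\frac12,\frac13,\dots\}$. Fix $d$ and consider the $BM$ heads

$$u_{j,q}(x)=\lambda_q\cdot\Phi_j(x)=\sum_p\lambda_{qp}\big(b_1(x_p)+\theta_jb_2(x_p)\big).$$

Let $\|\nu\|=1$, and put $\nu_j=(\Phi_j)_*\nu$ and $\Delta=\max_{j,q}\|(u_{j,q})_*\nu\|$. By Lemma B.1, it suffices to prove $\Delta\ge\tau/4$.

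Let $\varepsilon>0$. Choose compactly supported continuous $F_j:\mathbb R^d\to[-1,1]$ with $\int F_j\,d\nu_j\ge\|\nu_j\|-\varepsilon$. Then $|\nu_j|-F_j\nu_j$ is a positive measure of mass at most $\varepsilon$.

Next choose $\delta$ with $\operatorname{osc}(F_j,C_1\delta)\le\varepsilon$ for all $j$, and take the code from Proposition E.1. Let $U_j$ be the set of $x$ for which $\Phi_j(x)$ is not marked. Proposition D.3, applied to $F_j$, gives

$$\begin{aligned}
\Delta&\ge\int\frac1M\sum_qg_q(\lambda_q\cdot y)\,d\nu_j(y)\ \ge\ \int VF_j\,d\nu_j-\frac\tau4-\varepsilon\\
&\ge\int V\,d|\nu_j|-\frac\tau4-2\varepsilon\ \ge\ \tau\big(\|\nu_j\|-|\nu|(U_j)\big)-\frac\tau4-2\varepsilon.
\end{aligned}$$

The last inequality uses $V\ge0$ and $|\nu_j|\le(\Phi_j)_*|\nu|$.

Each $x$ lies in at most $2d$ of the sets $U_j$, so $\sum_jw_j|\nu|(U_j)\le2d/k\le1/4$. Average over $j$ with the masses $w_j$ and use Proposition C.2:

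$$\Delta\ge\tau\Big(\frac34-\frac14-\frac14\Big)-2\varepsilon.$$

Letting $\varepsilon\to0$ gives $\Delta\ge\tau/4$.

Multiplying $b$ by a small positive constant preserves this inequality and gives the stated modulus of continuity. For the width, $\log B$, $\log\rho$ and $J$ are $O(d^2)$. Hence $\log(1/\tau)=O(d^5)$, $\log n=O(d^6)$, and $\log(BM)=O(d^7)$. ∎

## F Proof of Theorem 4.1

**Lemma F.1.** *Let $a_1,\dots,a_m\in\mathbb R^d$, and let $U\subset\mathbb R^d$ be open and nonempty. There is a nonzero $h\in C_c^\infty(U)$ that is orthogonal to every continuous function of the form $g(a_q\cdot y)$, and to every continuous function that omits one of the variables.*

*Proof.* Since $d\ge2$, there are nonzero vectors $v_q\perp a_q$. Take $h=\partial_1\cdots\partial_d\,\partial_{v_1}\cdots\partial_{v_m}\chi$ for a nonzero $\chi\in C_c^\infty(U)$. A nonzero compactly supported function has nonzero directional derivatives, so $h\ne0$. Each of the stated functions is constant along one of these directions, which gives orthogonality. ∎

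*Proof of Theorem 4.1.* In both cases, all heads are affine functions of one continuous map $z:I^d\to\mathbb R^d$. In the first case $z(x)=(b_1(x_p))_p$. In the second, $z(x)=\sum_p\lambda_pb(x_p)$, padded with zeros.

If the layer is exact, $z$ is injective. By invariance of domain, its image contains a nonempty open set $U$. Take $h$ from Lemma F.1 for the linear parts $a_q$ of the heads. Representing $f=h\circ z$ expresses $h$ on $U$ as a sum of functions $g_q(a_q\cdot y)$. Then $\int h^2=0$, a contradiction. ∎

## G Proof of Theorem 4.2

**Part (a).** Suppose such a layer is exact. Choose the basis among the inner functions, so that $b$ has bounded variation. Exactness forces $b$ to be injective. After reparametrizing by normalized arc length, we may assume that $b$ is Lipschitz.

Let $W$ be the span of all differences $b(t)-b(t')$. The values of $b'$ at its Lebesgue points span $W$, and $\dim W\le d$. Choose Lebesgue points $t_1,\dots,t_d\in(0,1)$ such that the $b'(t_p)$ span $W$. Put $t=(t_1,\dots,t_d)$ and $a_{qp}=\lambda_{qp}\,\beta_q\cdot b'(t_p)$.

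If $a_q=0$, then either some $\lambda_{qp}$ vanishes or $\beta_q\perp W$. In both cases $u_q$ omits a variable.

Take $h$ from Lemma F.1 with $U=(-1,1)^d$. For small $r>0$, let $\nu_r$ be the image of $h(y)\,dy$ under $y\mapsto t+ry$. Its norm is positive and independent of $r$. If $u_q$ omits a variable, then $(u_q)_*\nu_r=0$.

For any other head, choose $p$ with $a_{qp}\ne0$, and put $u^r(y)=(u_q(t+ry)-u_q(t))/r$. As $r\to0$, we have $u^r\to a_q\cdot y$ uniformly on $U$, and $\partial_pu^r\to a_{qp}$ in $L^1(U)$. Let $g$ be continuous with $|g|\le1$, and let $\tilde g$ be a primitive of $g$. Since $\tilde g$ is $1$-Lipschitz, the following holds uniformly in $g$:

$$\begin{aligned}
a_{qp}\int g(u^r)\,h&=\int g(u^r)\,(\partial_pu^r)\,h+o(1)=-\int\tilde g(u^r)\,\partial_ph+o(1)\\
&=-\int\tilde g(a_q\cdot y)\,\partial_ph+o(1)=a_{qp}\int g(a_q\cdot y)\,h+o(1)=o(1).
\end{aligned}$$

Thus $\|(u_q)_*\nu_r\|\to0$ for every $q$, which contradicts Lemma B.1.

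**Parts (b) and (c).** For (b), let $N=d+1$ and let $\Sigma$ be the set of constant maps $\{1,\dots,d\}\to\{1,\dots,N\}$. For (c), let $N=2$ and let $\Sigma$ be the set of all such maps. In both cases, for every map $\sigma'$ there is $\sigma\in\Sigma$ with $\sigma(p)\ne\sigma'(p)$ for all $p$.

For each $\sigma\in\Sigma$ take $d+1$ heads

$$u_q(x)=\sum_p\lambda_{qp}\,b_{\sigma(p)}(x_p).$$

This gives $m=(d+1)|\Sigma|$ heads. Choose all $md$ weights positive and algebraically independent over $\mathbb Q$.

Let $\mathcal Y$ be the space of $N$-tuples of nondecreasing functions on $I$ with $b_j(0)=0$ and $\sum_jb_j(t)=t$. These functions are $1$-Lipschitz, and $\mathcal Y$ is complete in the uniform metric.

Fix $\delta>0$. Any element of $\mathcal Y$ can be approximated as follows. Take a fine rational partition and replace the increments on each interval by nearby positive rationals with the same sum. Within each interval, let $b_1,\dots,b_N$ move one after another with slope one. The resulting tuple has a finite set $E$ of rational breakpoints, including $0$ and $1$, and rational values on $E$. No $b_j$ is constant on an interval of length $\delta$.

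For such a tuple, call the values in $u_q(E^d)$ the *labels* of head $q$. Give each label one of its preimages in $E^d$ as an address. Fix $x\in I^d$.

*At least $d+1$ heads hit a label whose address is at distance less than $\delta$ from $x$.* Place $x_p$ in an interval between consecutive breakpoints, on which only $b_{\sigma'(p)}$ moves. Choose $\sigma\in\Sigma$ that differs from $\sigma'$ everywhere. Each head of type $\sigma$ takes a label as its value at $x$. By rational independence of the weights, the address $t$ of that label satisfies $b_{\sigma(p)}(t_p)=b_{\sigma(p)}(x_p)$ for all $p$. Hence $|t-x|_\infty<\delta$.

*At most $d$ heads hit a label whose address is at distance at least $\delta$ from $x$.* Each such head gives a nontrivial linear relation among its own weights, with coefficients in $\mathbb Q(x_1,\dots,x_d)$. With $d+1$ such heads, the field generated by $x$ and all the weights would have transcendence degree at most $d+md-(d+1)<md$. This contradicts algebraic independence.

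By compactness, the second statement remains true when the labels are replaced by sufficiently short disjoint intervals around them. After halving these intervals, both statements hold for all tuples in a neighborhood of the given one. A generic $b\in\mathcal Y$ therefore admits such intervals for a sequence $\delta\to0$.

Take such a $b$, and let $f\in C(I^d)$ with $|f|\le1$. Define the Borel function $g_q$ to equal $f(t)$ on the interval with address $t$, and $0$ elsewhere. The two statements give

$$\Big|f-\frac1m\sum_qg_q\circ u_q\Big|\le1-\frac{d+1}m+\frac dm+\operatorname{osc}(f,\delta).$$

Integrate against $\nu$, let $\delta\to0$, and take the supremum over $f$. This yields $\max_q\|(u_q)_*\nu\|\ge\|\nu\|/m$, and Lemma B.1 completes the proof. ∎
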